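\documentclass[10pt]{amsart}
\usepackage{amsfonts,amssymb}
\allowdisplaybreaks[4]
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\pk}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\vk}[1]{\boldsymbol{#1}}
\newcommand{\x}{\vk{x}}
\newcommand{\one}{\vk{1}}
\newcommand{\oPhi}{\overline{\Phi}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{H\"usler--Reiss Limits for Maxima of a Single Stationary Gaussian Sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:} Dependent max-stable limits of Gaussian maxima are usually obtained from triangular arrays, whose correlations change with the sample size. We show that, with suitable normalizing constants, one fixed sequence suffices. Every H\"usler--Reiss law, every logistic law and every limit distribution in the theorem of Hashorva, Peng and Weng (2015) is the limit, along all sample sizes, of the normalized componentwise maxima of a mixing stationary Gaussian sequence. Its correlations can be kept below any positive sequence $\varepsilon(k)$ with $\varepsilon(k)\ln k\to\infty$. For mixing stationary Gaussian sequences without perfectly correlated variables we prove three restrictions. The above rate is optimal among non-increasing bounds. Every limit law with non-degenerate margins has log-concave marginal densities. The spectral measure of a bivariate max-stable limit has no atoms, except under independence or complete dependence. Finally, each bivariate H\"usler--Reiss law with parameter in $(0,\infty)$ is obtained at the classical scale $\sqrt{2\ln n}$ from a sequence which is ergodic but not mixing.

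\section{Introduction}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, write $\oPhi=1-\Phi$, and define $b_n>0$ and $u_n$ by
\begin{equation}\label{un}
n\varphi(b_n)=b_n,\qquad u_n(x)=b_n+x/b_n .
\end{equation}
The two componentwise maxima of $n$ independent standard bivariate normal vectors with a fixed correlation $\rho<1$ are asymptotically independent; see Sibuya (1960). H\"usler and Reiss (1989) obtained dependence by changing the model with $n$. If $(1-\rho(n))\ln n\to\lambda$, then the probability that the maxima stay below $u_n(x)$ and $u_n(y)$ tends to
\begin{equation}\label{HR}
H_\lambda(x,y)=\exp\Bigl(-\Phi\Bigl(\sqrt\lambda+\frac{y-x}{2\sqrt\lambda}\Bigr)e^{-x}-\Phi\Bigl(\sqrt\lambda+\frac{x-y}{2\sqrt\lambda}\Bigr)e^{-y}\Bigr).
\end{equation}

Hsing, H\"usler and Reiss (1996) applied the same device to serial correlations, and Hashorva and Weng (2013) proved \eqref{HR} for weakly dependent rows. Hashorva, Peng and Weng (2015) combined the two settings. For $d$-dimensional arrays with stationary rows and
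\begin{equation}\label{array}
(1-\rho_{ij}(k,n))\ln n\to\delta_{ij}(k),
\end{equation}
they derived, under two further conditions on the correlations, the limit
\begin{equation}\label{HPW}
\exp\Bigl(-\sum_{i=1}^d\vartheta_i(\x)e^{-x_i}\Bigr),
\end{equation}
where the $\vartheta_i$ are probabilities determined by $\delta$. Other Gaussian arrays are treated by Kabluchko (2011) and by Engelke, Kabluchko and Schlather (2015).

All these results use a different model for each sample size. The classical limits for a fixed stationary sequence are of another kind. If $\rho(k)\ln k\to0$, the maximum is asymptotically Gumbel (Berman (1964)), and in the multivariate case the components are asymptotically independent unless some variables are perfectly correlated (Amram (1985)). Mittal and Ylvisaker (1975) found the convolution of a Gumbel and a normal law when $\rho(k)\ln k$ has a finite positive limit. They found a normal law when $\rho(k)\ln k\to\infty$ in a regular way, and showed that some regularity is needed for this; see Li and Muirhead (2026) for a recent treatment. As far as we know, no fixed stationary Gaussian sequence with a dependent max-stable limit has been exhibited, apart from those with duplicated components.

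This raises two questions. Is the triangular array necessary? Which forms of extremal dependence can a Gaussian time series produce? We show that the array is not necessary for \eqref{HR} or \eqref{HPW}, and we determine exactly how fast the correlations of the fixed sequence may decay. For the second question we prove a log-concavity property of the limit laws of mixing sequences. It excludes several standard models, whereas the logistic model does occur. We do not obtain a complete description of the limit laws.

The construction starts from the observation of Mittal and Ylvisaker (1975) that a slowly decaying convex correlation function acts on a sample as a common random shift. We modulate such a function periodically, so that the shift becomes a whole row of a triangular array. One row is then exchanged gradually for the next, and the law of the maximum has to be preserved throughout the exchange.

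The results are stated in Section 2 and proved in Section 3.

\section{Main results}

By a \emph{standard sequence} we mean a centered stationary Gaussian sequence $\vk X_k=(X_k^{(1)},\ldots,X_k^{(d)})$, $k\in\Z$, with unit variances. Its \emph{correlation function} is the matrix function $\rho_{ij}(k)=\E X_0^{(i)}X_k^{(j)}$. We shall often assume that
\begin{equation}\label{mix}
\lim_{|k|\to\infty}\rho_{ij}(k)=0\ \text{ for all }i,j,\qquad \rho_{ij}(k)<1\ \text{ unless } i=j \text{ and } k=0 .
\end{equation}
The first condition is equivalent to mixing in the sense of ergodic theory. Put $M_n^{(i)}=\max_{1\le k\le n}X_k^{(i)}$. A distribution function $G$ on $\R^d$ with non-degenerate margins is a \emph{limit law} of the sequence if, for some $A_{n,i}>0$ and $B_{n,i}\in\R$,
\begin{equation}\label{lim}
\bigl(A_{n,i}(M_n^{(i)}-B_{n,i})\bigr)_{i\le d}\ \Rightarrow\ G
\end{equation}
as $n\to\infty$ through all integers.

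We first put \eqref{HPW} in a convenient form. Let $T$ be a finite set, and let $\lambda_{st}\in[0,\infty]$, $s,t\in T$, be such that $(e^{-c\lambda_{st}})$ is a correlation matrix for every $c>0$. If all entries are finite, take a centered Gaussian vector with $\Var(Z_s-Z_t)=4\lambda_{st}$ and put
\begin{equation}\label{U}
U_\lambda(\x)=\E\max_{s\in T}\exp\bigl(Z_s-\tfrac12\Var Z_s-x_s\bigr).
\end{equation}
In general $\lambda_{st}<\infty$ is an equivalence relation, and $U_\lambda$ is the sum of the expressions \eqref{U} over its classes. The functions $e^{-U_\lambda}$ are the H\"usler--Reiss laws.

Call $\delta=(\delta_{ij}(k))$, with values in $[0,\infty]$, a \emph{variogram} if $(e^{-c\delta_{ij}(k)})$ is a correlation function for every $c>0$. Let $V_{\delta,K}(\x)$ be $U_\lambda$ for $T=\{1,\ldots,d\}\times\{1,\ldots,K\}$ and $\lambda_{(i,k),(j,l)}=\delta_{ij}(l-k)$, evaluated at $x_{(i,k)}=x_i$. By subadditivity we can define
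\[
V_\delta(\x)=\lim_{K\to\infty}\frac{V_{\delta,K}(\x)}K=\inf_K\frac{V_{\delta,K}(\x)}K,\qquad G_\delta=e^{-V_\delta}.
\]
Let $\theta_i=V_{\delta_{ii}}(0)$. Then $\max_i\theta_ie^{-x_i}\le V_\delta(\x)\le\sum_i\theta_ie^{-x_i}$. Hence $G_\delta$ is a distribution function exactly when all $\theta_i>0$, and it is then continuous and max-stable. Taking $\delta_{ij}(k)=\infty$ for $k\ne0$ gives all H\"usler--Reiss laws.

Every limit in \eqref{array} is a variogram, because $\exp(-c(1-\rho_{ij}(k,n))\ln n)$ is a correlation function. Moreover, \eqref{HPW} equals $G_\delta$. Indeed, Lemmas 3.1 and 3.3 in the arXiv version of Hashorva, Peng and Weng (2015), applied to $K$ consecutive vectors, give $V_{\delta,K}(\x)=\sum_{m\le K}\sum_i\vartheta_i^{(m)}(\x)e^{-x_i}$. Here $\vartheta_i^{(m)}$ is their $\vartheta_i$ with the constraints restricted to $k\le m$, so that $\vartheta_i^{(m)}\downarrow\vartheta_i$.

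\begin{theorem}\label{th1}
Let $\varepsilon(k)>0$, $k\ge1$, satisfy $\varepsilon(k)\ln k\to\infty$. Let $G$ be either $G_\delta$, for a variogram with all $\theta_i>0$, or the logistic law
\[
\exp\Bigl(-\Bigl(\sum_{i=1}^de^{-x_i/\gamma}\Bigr)^{\gamma}\Bigr),\qquad 0<\gamma<1 .
\]
Then there are a standard sequence and constants $A_n>0$, $B_n\sim\sqrt{2\ln n}$ such that
\[
\lim_{n\to\infty}\pk{A_n(M_n^{(i)}-B_n)\le x_i,\ 1\le i\le d}=G(\x),\qquad \x\in\R^d .
\]
The sequence satisfies \eqref{mix} and $|\rho_{ij}(k)|\le\varepsilon(|k|)$ for $k\neq0$. The matrix $\rho(0)$ is the identity, and the sequence has a spectral density bounded below by a positive multiple of the identity.
\end{theorem}

The next theorem shows that, under \eqref{mix}, both the slow decay and a change of scale are needed.

\begin{theorem}\label{th2}
Let a standard sequence satisfy \eqref{mix} and \eqref{lim}, and let the $i$th margin of $G$ be standard Gumbel. Suppose that
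\[
\text{\rm(a)}\quad\liminf_{k\to\infty}\Bigl(\ln k\,\sup_{l\ge k}\rho_{ii}(l)\Bigr)<\infty\qquad\text{or}\qquad
\text{\rm(b)}\quad\limsup_{n\to\infty}\frac{A_{n,i}}{\sqrt{2\ln n}}\ge1 .
\]
Then under $G$ the $i$th component is independent of the vector of the other components.
\end{theorem}

Recall that a bivariate max-stable law with standard Gumbel margins is $e^{-V}$, where
\begin{equation}\label{spec}
V(x,y)=\int_{[0,1]}\max\bigl(we^{-x},(1-w)e^{-y}\bigr)\,\mu(dw)
\end{equation}
and $\mu$ is its spectral measure. We write $\vk e_i$ for the $i$th unit vector and $\one=(1,\ldots,1)$.

\begin{theorem}\label{th3}
Let $G$ be a limit law of a standard sequence satisfying \eqref{mix}.

{\rm i)} For all $i\le d$ and $h>0$, the function $\x\mapsto G(\x+h\vk e_i)-G(\x)$ is log-concave on $\R^d$. Every margin of $G$ has a log-concave density.

{\rm ii)} If $G$ is max-stable, then its margins are of Gumbel type. Any two components are independent, or completely dependent, or have a spectral measure without atoms in $[0,1]$.
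\end{theorem}

If mixing is weakened to ergodicity, the classical scale can be kept.

\begin{theorem}\label{th4}
For every $\lambda\in(0,\infty)$ there are an ergodic bivariate standard sequence, with $|\rho_{ij}(k)|<1$ unless $i=j$ and $k=0$, and constants $B_n\sim\sqrt{2\ln n}$ such that
\[
\sqrt{2\ln n}\,\bigl(M_n^{(1)}-B_n,\ M_n^{(2)}-B_n\bigr)\ \Rightarrow\ H_\lambda .
\]
\end{theorem}

\begin{remark}
i) Let $d\ge2$ and let $\varepsilon(k)$ be positive and non-increasing. Consider the standard sequences with \eqref{mix} and $|\rho_{ij}(k)|\le\varepsilon(|k|)$ for $k\ne0$. By Theorems \ref{th1}--\ref{th3}, one of them has a max-stable limit law which is not a product if and only if $\varepsilon(k)\ln k\to\infty$.

ii) In Theorem \ref{th1} the components of each $\vk X_k$ are independent. The proof gives $A_n\ge\varepsilon(n)^{-1/2}$ for large $n$, so $\sqrt{2\ln n}/A_n$ can be kept eventually below any given sequence tending to infinity.

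iii) Theorem \ref{th3} excludes the Marshall--Olkin, max-linear and extremal-$t$ laws, and the asymmetric logistic laws with spectral mass at an end point, apart from the cases in which all pairs are independent or completely dependent. By Theorem \ref{th1}, the excluded laws are not of the form \eqref{HPW} either.

iv) Some limits of arrays with stationary rows cannot be attained under \eqref{mix}. If the $\xi_k$ are independent standard normal variables, the array $(\xi_k,\xi_{k+[n/2]})$ has a Marshall--Olkin limit whose spectral measure has three atoms.
\end{remark}

\section{Proofs}

The letter $C$ denotes constants that may change from line to line. From \eqref{un} we have $b_n^2=2\ln n-\ln\ln n+O(1)$ and $n\oPhi(u_n(x))\le e^{-x}$ for all $x$. We use four standard facts.

First, let $Y,Y'$ be standard normal with correlation $r$, and let $v>0$. Considering $Y+Y'$ and using that $\oPhi(t)e^{t^2/2}$ decreases, we get
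\begin{equation}\label{pair}
\pk{Y>v,\ Y'>v}\le\oPhi(v)\,e^{-v^2(1-r)/4}.
\end{equation}

Second, let $(Y_s)_{s\in T}$ be a Gaussian vector of fixed dimension with standard margins, depending on $N$, and let $(1-r_{st})\ln N\to\lambda_{st}$. Then
\begin{equation}\label{HRT}
N\,\pk{Y_s>u_N(x_s)\text{ for some }s\in T}\to U_\lambda(\x);
\end{equation}
see H\"usler and Reiss (1989) and Kabluchko (2011). Infinite entries are handled by \eqref{pair}.

Third, we use the normal comparison lemma, Theorem 4.2.1 in Leadbetter, Lindgren and Rootz\'en (1983). For Gaussian vectors with standard margins and correlations $r_{st}$ and $r'_{st}$, where $\bar r_{st}=\max(|r_{st}|,|r'_{st}|)<1$ for $s\ne t$,
\begin{equation}\label{NCL}
\pk{\vk Y\le\vk v}-\pk{\vk Y'\le\vk v}\le\sum_{s<t}\frac{(r_{st}-r'_{st})_+}{2\pi\sqrt{1-\bar r_{st}^2}}\exp\Bigl(-\frac{v_s^2+v_t^2}{2(1+\bar r_{st})}\Bigr).
\end{equation}

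Fourth, by the inequality of Ehrhard (1983), $x\mapsto\Phi^{-1}(\pk{\max_sY_s\le x})$ is concave for every Gaussian vector.

We need five lemmas. The first is a version of the theorem of Hashorva, Peng and Weng (2015) for rows with a short range of dependence. We include a proof because we do not assume $r_{ij}(k)=r_{ij}(-k)$.

\begin{lemma}\label{le1}
Let $\eta>0$. For $N$ in a sequence tending to infinity, let $(\vk Y_k)$ be a standard sequence, depending on $N$, whose correlation function satisfies
\[
(1-r_{ij}(k))\ln N\to\delta_{ij}(k),\qquad 0\le r_{ij}(k)\le(1-\eta|k|/\ln N)_+
\]
for all $i,j,k$. Then $\pk{Y_k^{(i)}\le u_N(x_i),\ 1\le k\le N,\ i\le d}\to G_\delta(\x)$.
\end{lemma}

\begin{proof}
Let $E_k$ be the event that $Y_k^{(i)}>u_N(x_i)$ for some $i$. Put $p_L=\pk{E_1\cup\dots\cup E_L}$ and $\ell=\lceil\ln N/\eta\rceil$. The sequence is $\ell$-dependent and $\pk{E_k}\le C/N$. By \eqref{pair},
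\[
\pk{E_0\cap E_k}\le CN^{-1}e^{-\eta k/4}+CN^{-2},\qquad k\ge1 .
\]
Fix $K$, let $L=K[\sqrt N]$, and cut $\{1,\ldots,L\}$ into intervals of length $K$. At most $k$ pairs at distance $k$ straddle a given cut. So Bonferroni's inequalities give
\[
\Bigl|p_L-\frac LKp_K\Bigr|\le\frac{CL}{KN}\sum_{k\ge1}ke^{-\eta k/4}+\frac{CL^2}{N^2}.
\]
With \eqref{HRT} this yields $Np_L/L=V_{\delta,K}(\x)/K+O(1/K)+o(1)$.

Now place in $\{1,\ldots,N\}$ a total of $[N/(L+\ell)]$ intervals of length $L$, separated by gaps of length $\ell$. Only $o(N)$ indices remain uncovered. Hence the probability in the lemma is $(1-p_L)^{[N/(L+\ell)]}+o(1)$. Let $N\to\infty$ and then $K\to\infty$.
\end{proof}

Given periodic correlation functions $R_1,R_2,\ldots$ and $t\in[0,1]$, let $\vk S_m(t)$ be the vector of componentwise maxima, over a full period, of the standard sequence with correlation function $tR_m+(1-t)R_{m+1}$. We call a continuous distribution function $G$ \emph{accessible} if there are such $R_m$, numbers $\alpha_m>0$ and bounded functions $\beta_m$ on $[0,1]$ with
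\begin{equation}\label{acc}
\lim_{m\to\infty}\ \sup_{t\in[0,1]}\ \sup_{\x}\bigl|\pk{\alpha_m(\vk S_m(t)-\beta_m(t)\one)\le\x}-G(\x)\bigr|=0 .
\end{equation}
We shall use repeatedly that weak convergence to a continuous distribution function is uniform.

\begin{lemma}\label{le2}
If $\delta$ is a variogram with all $\theta_i>0$, then $G_\delta$ is accessible.
\end{lemma}

\begin{proof}
Put $\delta^\eta_{ij}(k)=\delta_{ij}(k)+\eta|k|$. Passing from $\delta$ to $\delta^\eta$ adds an independent Gaussian vector in \eqref{U}. So $V_{\delta^\eta}\ge V_\delta$ by Jensen's inequality. On the other hand, for each $K$ we have $V_{\delta^\eta}\le V_{\delta^\eta,K}/K\to V_{\delta,K}/K$ as $\eta\downarrow0$. Therefore
\begin{equation}\label{eta}
\sup_{\x}|G_{\delta^\eta}(\x)-G_\delta(\x)|\to0\quad\text{as }\eta\downarrow0 .
\end{equation}

For $\eta>0$ and large $N$ define
\[
r^{N,\eta}_{ij}(k)=e^{-\delta_{ij}(k)/\ln N}(1-\eta|k|/\ln N)_+,\qquad R^{N,\eta}(k)=\sum_{z\in\Z}r^{N,\eta}(k+zN).
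\]
The first function is a product of correlation functions and has finite support. The second is its periodization, a correlation function of period $N$.

Fix $\eta,\eta'>0$. Let $(\vk W_k)$ have correlation function $tR^{N,\eta}+(1-t)R^{2N,\eta'}$, where $t=t_N$ is arbitrary, and let $\vk S$ be its vector of maxima. Write $r=r^{N,\eta}$ and $r'=r^{2N,\eta'}$. Choose $\ell=O(\ln N)$ such that both vanish for $|k|\ge\ell$. For $1\le k\le N-\ell$, the vectors $(\vk W_k,\vk W_{k+N})$ have the joint law of
\begin{equation}\label{double}
\bigl(\sqrt t\,\vk Y_k+\sqrt{1-t}\,\vk Y'_k,\ \sqrt t\,\vk Y_k+\sqrt{1-t}\,\vk Y''_k\bigr),
\end{equation}
where $\vk Y,\vk Y',\vk Y''$ are independent with correlation functions $r,r',r'$. The $O(\ln N)$ omitted indices are negligible at the levels $u_N(x_i)$.

Pass to a subsequence on which $t\to t^*$ and $(1-t)\ln N\to\lambda\in[0,\infty]$. Put $\eta^*=t^*\eta+(1-t^*)\eta'$. The $2d$-dimensional sequence \eqref{double} satisfies the assumptions of Lemma \ref{le1}. Its variogram is $\delta^{\eta^*}$ within each half and $\delta^{\eta^*}+\lambda$ between the halves; note that $\lambda=\infty$ if $t^*<1$.

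For $\lambda<\infty$, the corresponding vector in \eqref{U} has the form $Z_{(i,k)}+Z'_a$. Here $a\in\{0,1\}$ labels the half and $Z'$ is independent of $Z$. At the point $(\x,\x)$ the maximum factorizes, and the exponent function equals $2\Phi(\sqrt\lambda)V_{\delta^{\eta^*}}(\x)$. This also holds for $\lambda=\infty$. Hence
\[
b_N(\vk S-\beta\one)\Rightarrow G_{\delta^{\eta^*}},\qquad\text{where }\ \beta=u_N\Bigl(\ln\bigl(2\Phi(\sqrt{(1-t)\ln N})\bigr)\Bigr).
\]

Let $D(N,\eta,\eta')$ be the supremum over $t$ of the uniform distance between $G_\delta$ and the distribution function of $b_N(\vk S-\beta\one)$. By the last display and \eqref{eta}, $\limsup_ND(N,\eta,\eta')\to0$ as $\eta,\eta'\downarrow0$. So there are $m_1<m_2<\cdots$ such that
\[
\sup\bigl\{D(2^m,\eta,\eta'):\ m\ge m_j,\ \eta,\eta'\in\{1/j,1/(j+1)\}\bigr\}\to0\quad\text{as }j\to\infty .
\]
Take $R_m=R^{2^m,1/j}$ for $m_j\le m<m_{j+1}$, and choose the finitely many earlier $R_m$ arbitrarily.
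\end{proof}

\begin{lemma}\label{le3}
Every logistic law is accessible.
\end{lemma}

\begin{proof}
We imitate the classical representation of this law by Poisson points with independent Gumbel marks. With $N=2^m$ let
\[
R_{m,ij}(k)=\frac{1\{N\mid k\}+\gamma^2\,1\{i=j,\ N^2\mid k\}}{1+\gamma^2}.
\]
The sequence with correlation function $tR_m+(1-t)R_{m+1}$ is $(Y_k+\gamma Z_k^{(i)})/\sqrt{1+\gamma^2}$, with independent sequences $Y,Z^{(1)},\ldots,Z^{(d)}$. The sequence $Y$ has period $2N$ and consists of $N$ independent pairs $(Y_c,Y_{c+N})$ with correlation $t$. Each $Z^{(i)}$ has period $4N^2$ and consists of $N^2$ independent quadruples with all correlations equal to $t$. Every residue class modulo $2N$ contains $N/2$ of these quadruples.

For a residue $c$ modulo $2N$ put $y_c=b_N(Y_c-b_N)$ and $z_c^{(i)}=b_N(\max_{k\equiv c}Z_k^{(i)}-b_N)$. With $\alpha_m=b_N\sqrt{1+\gamma^2}$,
\begin{equation}\label{logi}
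\alpha_mS_m^{(i)}(t)-(1+\gamma)b_N^2=\max_c\,(y_c+\gamma z_c^{(i)}).
\end{equation}
Let $t$ depend on $m$, and pass to a subsequence with $(1-t)\ln N\to\lambda\in[0,\infty]$. The $z_c^{(i)}$ are independent and identically distributed, and $\mathbb P(z_c^{(i)}>z)\le2e^{-z}$. By \eqref{HRT} they converge to a standard Gumbel variable plus a constant.

The distribution function of \eqref{logi} at $\x$ is $(1-p)^N$, where
\[
p=\pk{y_0>\Theta_0\text{ or }y_N>\Theta_N},\qquad\Theta_c=\min_i\,(x_i-\gamma z_c^{(i)}).
\]
By \eqref{HRT} and monotonicity, $N\pk{y_0>s\text{ or }y_N>s'}\to-\ln H_\lambda(s,s')$ locally uniformly. The left side is at most $e^{-s}+e^{-s'}$, and $e^{-\Theta_c}$ is uniformly integrable because $\gamma<1$. Up to a constant, the limit of $-\Theta_c/\gamma$ is a standard Gumbel variable plus $\ln\sum_ie^{-x_i/\gamma}$. By homogeneity,
\[
Np\to c(\lambda)\Bigl(\sum_ie^{-x_i/\gamma}\Bigr)^\gamma,\qquad 0<c(\lambda)<\infty .
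\]
Thus every subsequential limit of \eqref{logi} is a translate of the logistic law along $\one$. Choosing $\beta_m(t)$ as the $e^{-1}$-quantile of $S_m^{(1)}(t)$ gives \eqref{acc}.
\end{proof}

\begin{lemma}\label{le4}
The conclusion of Theorem \ref{th1} holds for every accessible $G$.
\end{lemma}

\begin{proof}
\emph{The sequence.} Let $f:[0,\infty)\to(0,\infty)$ be concave, increasing and unbounded. For $s\ge3$ put $w(s)=f(\ln s)$ and $q(s)=w(s)/\ln s$. Taking $f$ small enough, we may assume that
\[
w(s)=o(\ln\ln s),\qquad q(3)\le\frac1{4d},\qquad q(k\vee3)\le\varepsilon(k)\ \text{ for }k\ge1 .
\]
The function $q$ decreases to zero, so $q(s)=\nu((s,\infty))$ for a measure $\nu$ on $(3,\infty)$. Since $w$ increases,
\begin{equation}\label{q}
q(s)-q(s')\le\frac{w(s)\ln(s'/s)}{\ln^2s},\qquad 3\le s\le s' .
\end{equation}
Integers $3=n_0<n_1<\cdots$ will be chosen below. Put $m(s)=m$ for $n_{m-1}<s\le n_m$, and define
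\[
\rho(0)=I,\qquad\rho(k)=\int(1-|k|/s)_+\,R_{m(s)}(k)\,\nu(ds)\quad\text{for }k\ne0 .
\]
Each integrand is a correlation function with finite support, so it has a spectral density. The function $\rho$ is the mixture of these, plus the covariance of a white noise with covariance matrix $I-\int R_{m(s)}(0)\,\nu(ds)\ge\frac34I$. Also $|\rho_{ij}(k)|\le q(|k|\vee3)$ for $k\ne0$. Hence $\rho$ is a correlation function with all the properties listed in Theorem \ref{th1}. It remains to prove the convergence.

\emph{A model for the first $n$ terms.} Let $m=m(n)$ and $t_n=1-q(n_m)/q(n)$. Let $(\vk W_k)$ have correlation function $t_nR_m+(1-t_n)R_{m+1}$, and let the $\xi_k^{(i)}$ be independent standard normal variables, independent of $\vk W$. Put
\[
\vk X_k^*=\sqrt{1-q(n)}\,\vk\xi_k+\sqrt{q(n)}\,\vk W_k,
\]
\[
A_n=\frac{\alpha_m}{\sqrt{q(n)}},\qquad B_n=\sqrt{1-q(n)}\,b_n+\sqrt{q(n)}\,\beta_m(t_n).
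\]
With $c$ running through the residues modulo a common period of $R_m$ and $R_{m+1}$, let
\[
\chi_{n,m}=b_n\max_{c,i}\Bigl|\max_{1\le k\le n,\ k\equiv c}\xi_k^{(i)}-b_n\Bigr| .
\]
For fixed $m$ this variable is bounded in probability as $n\to\infty$. We can therefore choose $n_1,n_2,\ldots$ successively so that, for $m\ge2$ and all $n>n_{m-1}$,
\begin{equation}\label{choice}
\pk{\alpha_m\chi_{n,m}>\frac{\sqrt{w(n)}}m}\le\frac1m,\qquad
\sup_t|\beta_m(t)|+\frac m{\alpha_m}\le\sqrt{w(n)},\qquad
q(n_m)\le\frac1{\ln^2n_{m-1}} .
\end{equation}
Then $B_n\sim\sqrt{2\ln n}$. Since $\vk W$ is constant on residue classes,
\[
\Bigl|A_n\Bigl(\max_{1\le k\le n}X_k^{*(i)}-B_n\Bigr)-\alpha_m\bigl(S_m^{(i)}(t_n)-\beta_m(t_n)\bigr)\Bigr|\le\frac{\alpha_m\chi_{n,m}}{b_n\sqrt{q(n)}} .
\]
As $b_n^2q(n)\sim2w(n)$, the right side tends to zero in probability. By \eqref{acc}, the normalized maxima of $\vk X^*$ converge to $G$.

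\emph{Comparison.} Let $\rho^*$ be the correlation function of $\vk X^*$. For $\sqrt n\le|k|<n$ and large $n$,
\[
|\rho_{ij}(k)-\rho^*_{ij}(k)|\le q(|k|)-q(n)+\int_n^\infty\frac ns\,\nu(ds)+2q(n_{m+1}).
\]
The integral equals $\int_n^\infty ns^{-2}(q(n)-q(s))\,ds$, which is at most $w(n)/\ln^2n$ by \eqref{q}. Using \eqref{q} and \eqref{choice} for the other terms, we obtain
\begin{equation}\label{diff}
|\rho_{ij}(k)-\rho^*_{ij}(k)|\le\frac{Cw(n)\,(1+\ln(n/|k|))}{\ln^2n}.
\end{equation}

Fix $\x$ and put $v_i=B_n+x_i/A_n$. By \eqref{choice}, $v_i\ge b_n-Cw(n)/\sqrt{\ln n}$ for large $n$. Hence $v_i^2\ge2\ln n-\ln\ln n-Cw(n)$. We apply \eqref{NCL} in both directions to the first $n$ terms of $\vk X$ and $\vk X^*$.

All correlations between distinct variables are at most $1/4$ in modulus. So the lags $|k|<\sqrt n$ contribute at most $n^{3/2-8/5+o(1)}$. For the other lags both correlations are at most $2w(n)/\ln n$ in modulus, and the exponential in \eqref{NCL} is at most $n^{-2}e^{Cw(n)}\ln n$. By \eqref{diff} these lags contribute at most $Cw(n)e^{Cw(n)}/\ln n$. Both contributions tend to zero, which proves the lemma.
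\end{proof}

The last lemma extracts independent Gumbel terms from block maxima. The idea of deducing such a structure from an invariance of the Gaussian law is familiar from the work of Biskup and Louidor (2016) on the free field. Here we use Cameron--Martin shifts. In the rest of the paper $u=\sqrt{2\ln n}$ and
\[
M_{i\ell}=\max\{X_k^{(i)}:(\ell-1)n<k\le\ell n\}.
\]

\begin{lemma}\label{le5}
Assume \eqref{mix}, fix $K\ge1$, and let $\vk M=(M_{i\ell})_{i\le d,\,\ell\le K}$. Let $L_n:\R^{dK}\to\R^p$ be affine maps. Suppose that along a subsequence their linear parts converge to $L$ and $\zeta_n=L_n(u\vk M)\Rightarrow\zeta$. Then $\zeta$ has the law of $\sigma+L\vk\Gamma$, where the entries of $\vk\Gamma$ are independent standard Gumbel variables and the random vector $\sigma$ is independent of $\vk\Gamma$.
\end{lemma}

\begin{proof}
We call the $dK$ sets of variables defining the $M_{i\ell}$ blocks, and index them by $b$. Fix $r\ge1$. By \eqref{mix} there are almost surely no ties, and the correlations between distinct variables are at most some $\bar\rho\in[0,1)$.

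Since the correlations vanish at infinity, $M_n^{(i)}/u\to1$ in probability (Pickands (1967)). Apply this to $r+1$ parts of each block. We find $\epsilon_n\to0$, with $\epsilon_nu^2\to\infty$, such that with probability tending to one the $r+1$ largest values of every block lie within $\epsilon_nu$ of $u$. Call a variable \emph{high} if it exceeds $(1-2\epsilon_n)u$.

For fixed $\gamma>0$, only $O(n)$ pairs have a correlation exceeding $\gamma$ in modulus. By \eqref{pair}, the probability that both members of some such pair are high is at most $n^{-(1-\bar\rho)/2+o(1)}$. So there is a sequence $\gamma_n\to0$ such that, with probability tending to one, distinct high variables have correlation at most $\gamma_n$ in modulus. Let $\Omega_n$ be the intersection of this event and the previous one.

For $s\le r$ let $D^n_{bs}$ be $u$ times the difference between the $s$th and the $(s+1)$th largest value of block $b$. Along a further subsequence, $(\zeta_n,D^n)\Rightarrow(\zeta,D)$ in $\R^p\times[0,\infty]^{dKr}$. For $z\in\R^{dKr}$ put $\bar z_b=\sum_sz_{bs}$ and $\langle z\rangle=\sum_{b,s}sz_{bs}$. We claim that
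\begin{equation}\label{CM}
\pk{(\zeta,D)\in F}\ge e^{-\langle z\rangle}\,\pk{(\zeta+L\bar z,\,D+z)\in F}
\end{equation}
for all Borel sets $F\subset\R^p\times(0,\infty]^{dKr}$. It suffices to prove the corresponding inequality for continuous functions $g\ge0$ with compact support in this space, extended by zero.

For a family $a=(a_{bs})$ of distinct indices, let $E_a$ be the event that $X_{a_{bs}}$ is the $s$th largest value of block $b$ for all $b$ and $s\le r$. Put
\[
y_{bs}=z_{bs}+\dots+z_{br},\qquad J=u^{-1}\sum_{b,s}y_{bs}X_{a_{bs}},\qquad h=\E(JX),
\]
where $X$ is the vector of all $dKn$ variables. For measurable $\Psi\ge0$, the Cameron--Martin formula reads
\[
\E\Psi(X)=\E\bigl[\Psi(X+h)\,e^{-J-\Var(J)/2}\bigr].
\]
Take $\Psi=g(\zeta_n,D^n)1_{E_a}$, regarded as a function of $X$, and restrict the right side to $E_a\cap\Omega_n$.

On this event the exponential is $e^{-\langle z\rangle+o(1)}$. The shift by $h$ moves $X_{a_{bs}}$ by $(y_{bs}+o(1))/u$, and the other high variables by $o(1/u)$. It moves the remaining variables by $O(1/u)$, which keeps them out of the $r+1$ largest. These estimates are uniform in $a$.

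If $g(\zeta_n+L\bar z,D^n+z)>0$, then the entries of $D^n+z$ exceed a positive constant depending only on $g$. For large $n$ it follows that $X+h\in E_a$, and that the shift turns $(\zeta_n,D^n)$ into $(\zeta_n+L\bar z,D^n+z)+o(1)$. Summing over $a$ and letting $n\to\infty$ proves \eqref{CM}.

In \eqref{CM} let $z_{bs}\to-\infty$, with the other entries of $z$ equal to $1$. This shows that $\pk{D_{bs}=\infty}=0$. If $D_{bs}$ had an atom at $0$, then \eqref{CM} with $z=\tau\one$ would give it an atom at every $\tau>0$. So all entries of $D$ are positive and finite.

Put $\sigma_r=\zeta-L\bar D$. For $z\ge0$, the inequalities \eqref{CM} for $z$ and $-z$ give
\[
\pk{\sigma_r\in F',\ D>z}=e^{-\langle z\rangle}\,\pk{\sigma_r\in F'}
\]
for every Borel set $F'\subset\R^p$. Hence the $D_{bs}$ are independent exponential variables of rate $s$, independent of $\sigma_r$. So $\bar D_b$ has the law of the maximum of $r$ independent unit exponential variables, and $\bar D-(\ln r)\one\Rightarrow\vk\Gamma$ as $r\to\infty$. Finally, $\zeta$ is the sum of the independent vectors $\sigma_r+(\ln r)L\one$ and $L(\bar D-(\ln r)\one)$. The first of these is therefore tight in $r$, and any limit point serves as $\sigma$.
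\end{proof}

Under \eqref{mix} and \eqref{lim} the lemma implies that
\begin{equation}\label{scale}
A_{n,i}=O(u).
\end{equation}
Otherwise $u(M_n^{(i)}-B_{n,i})\Rightarrow0$ along a subsequence, and a constant has no independent Gumbel summand.

\begin{proof}[Proof of Theorem \ref{th1}]
Combine Lemmas \ref{le2}, \ref{le3} and \ref{le4}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Assume (b). By \eqref{scale} there is a subsequence on which $A_{n,j}/u\to c_j<\infty$ for all $j$, with $c_i\ge1$. By Lemma \ref{le5}, $G$ is the law of $(\sigma_j+c_j\Gamma_j)_{j\le d}$. Since $\sigma_i+c_i\Gamma_i$ has the same variance as $\Gamma_i$, the variable $\sigma_i$ is constant. This gives the independence.

We now show that (a) implies (b). Let $\bar\rho=\sup_{l\ge1}\rho_{ii}(l)<1$ and fix an integer $p>2/(1-\bar\rho)$. Let $k\to\infty$ through a sequence on which $\sup_{l\ge k}\rho_{ii}(l)\le C/\ln k$. Put $n=k^p$ and $v=u_n(x)$. By \eqref{pair},
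\[
n\sum_{1\le l<k}\pk{X_0^{(i)}>v,\ X_l^{(i)}>v}\le n^{1/p-(1-\bar\rho)/2+o(1)}\to0 .
\]
For $l\ge k$ we have $\rho_{ii}(l)\le r=Cp/\ln n$. Slepian's inequality and \eqref{NCL} give, for large $n$,
\[
\pk{X_0^{(i)}>v,\ X_l^{(i)}>v}\le\oPhi(v)^2+re^{-v^2/(1+r)}\le C'\,\oPhi(v)^2,
\]
where $C'$ does not depend on $x$. By Bonferroni's inequalities,
\[
e^{-x}-C'e^{-2x}-o(1)\le\pk{M_n^{(i)}>u_n(x)}\le e^{-x}.
\]
By \eqref{lim}, the middle term is $1-\exp(-e^{-c_nx-c_n'})+o(1)$, where $c_n=A_{n,i}/b_n$ and $c_n'=A_{n,i}(b_n-B_{n,i})$. Using two large values of $x$, we see that $c_n$ and $c_n'$ are bounded. Every limit point $(c,c')$ satisfies $1-\exp(-e^{-cx-c'})\sim e^{-x}$ as $x\to\infty$. So $c=1$, and (b) holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
i) Fix $K=2J+1$ with $J\ge1$, and let $e_n=\sum_i\E M_n^{(i)}$. We first show that
\begin{equation}\label{good}
\liminf_{n\to\infty}u\,(e_{Kn}-e_n)\le d\ln K .
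\end{equation}
If this failed, summation over $n=K^j$ would give $e_{K^j}\ge(1+\epsilon)d\sqrt{2j\ln K}$ for some $\epsilon>0$ and all large $j$. This contradicts $\E M_n^{(i)}\le\sqrt{2\ln n}$.

Work along a subsequence realizing the lower limit in \eqref{good}. Put $\bar M_i=K^{-1}\sum_\ell M_{i\ell}$ and $\Delta_{i\ell}=u(M_{i\ell}-\bar M_i)$. Then
\[
\sum_\ell\Delta_{i\ell}=0,\qquad\sum_i\E\max_\ell\Delta_{i\ell}=u\,(e_{Kn}-e_n),
\]
so the $\Delta_{i\ell}$ are tight. By \eqref{scale} and Lemma \ref{le5}, along a further subsequence $A_{n,i}/u\to c_i$ and, jointly,
\[
A_{n,i}(\bar M_i-B_{n,i})\Rightarrow\sigma_i+c_i\bar\Gamma_i,\qquad\Delta_{i\ell}\Rightarrow\tau_{i\ell}+\Gamma_{i\ell}-\bar\Gamma_i .
\]
Here $\bar\Gamma_i=K^{-1}\sum_\ell\Gamma_{i\ell}$, the vector $(\sigma,\tau)$ is independent of $\vk\Gamma$, and $\sum_\ell\tau_{i\ell}=0$. Fatou's lemma and \eqref{good} give
\[
d\ln K\ge\sum_i\E\max_\ell(\tau_{i\ell}+\Gamma_{i\ell}-\bar\Gamma_i)=\sum_i\E\ln\sum_\ell e^{\tau_{i\ell}}\ge d\ln K .
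\]
The last step is the inequality of arithmetic and geometric means, and equality forces $\tau=0$. Thus the variables $A_{n,i}(M_{i\ell}-B_{n,i})$ converge jointly to $\sigma_i+c_i\Gamma_{i\ell}$. Moreover, the order of $M_{i1},\ldots,M_{iK}$ converges to that of $\Gamma_{i1},\ldots,\Gamma_{iK}$, even if $c_i=0$.

Consider $T\le K$ consecutive blocks. It follows that the normalized maxima over their union converge to $G(\cdot-\vk c\ln T)$. The block containing the maximum of component $i$ is asymptotically uniform and independent of these maxima.

Fix $i$ and $h$, and write $g(\x)=G(\x+h\vk e_i)-G(\x)$. Let $\psi_n(\x)$ be the probability that
\[
x_i<A_{n,i}(X_0^{(i)}-B_{n,i})\le x_i+h,\qquad X_k^{(i)}\le X_0^{(i)},\qquad A_{n,j}(X_k^{(j)}-B_{n,j})\le x_j
\]
for all $|k|\le Jn$ and $j\ne i$. These inequalities are jointly linear in $\x$ and the Gaussian variables. Marginals of log-concave functions are log-concave by Pr\'ekopa (1973), so $\psi_n$ is log-concave.

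For each of the $n$ indices $k$ of the middle block, the interval $[k-Jn,k+Jn]$ lies in the union of all $2J+1$ blocks and contains the middle $2J-1$ blocks. We sum over the position $k$ of the maximum of component $i$ and use stationarity. This gives
\[
\frac{g(\x-\vk c\ln(2J+1))}{2J+1}\le\liminf n\psi_n(\x)\le\limsup n\psi_n(\x)\le\frac{g(\x-\vk c\ln(2J-1))}{2J-1},
\]
provided that no coordinate at which $G$ is evaluated is an atom of the corresponding margin. Put $\kappa=(2J+1)/(2J-1)$. For $0<t<1$, the log-concavity of $\psi_n$ now yields
\[
\kappa\,g\bigl(t\x+(1-t)\vk y+\vk c\ln\kappa\bigr)\ge g(\x)^t\,g(\vk y)^{1-t}.
\]
This holds for all $\x,\vk y$: add $\epsilon\one$ to both, let $\epsilon\downarrow0$ outside a countable set, and use the right continuity of $G$. The vector $\vk c\ge0$ may depend on $J$, but it is bounded by \eqref{scale}. Letting $J\to\infty$ shows that $g$ is log-concave.

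Apply this to a single component. The convolution of the margin with the uniform law on $[-h,0]$ then has a log-concave density for every $h>0$. By Borell (1974), weak limits of log-concave measures are log-concave, and a non-degenerate log-concave law on $\R$ has a log-concave density. This proves i).

ii) Fr\'echet laws do not have log-concave densities. Let $F$ be a margin of $G$, and choose two points where $0<F<1$. Ehrhard's inequality, passed to the limit, bounds $\Phi^{-1}(F)$ by a linear function to the right of these points. So $F<1$ everywhere, which excludes the Weibull type. Hence the margins are of Gumbel type.

Take two components, standardize their margins, and write their law as $e^{-V}$ with $V$ as in \eqref{spec}. As $t\to\infty$,
\[
e^t\bigl(e^{-V(t+h,\,t+y)}-e^{-V(t,\,t+y)}\bigr)\to V(0,y)-V(h,y).
\]
By i) the limit is log-concave in $y$. Dividing by $h$ and letting $h\downarrow0$, we find that
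\[
F_1(y)=\int w\,1\{w>(1-w)e^{-y}\}\,\mu(dw)
\]
is log-concave on $\R$.

If $\mu(\{1\})>0$, then the concave function $\ln F_1$ is bounded below, and hence constant. So $\mu((0,1))=0$, which means independence. The case $\mu(\{0\})>0$ is symmetric.

An atom $w_0\in(0,1)$ produces a jump of $F_1$. A log-concave function is continuous in the interior of the set where it is positive. So $F_1$ vanishes to the left of the jump, that is, $\mu((w_0,1])=0$. By symmetry $\mu([0,w_0))=0$, and the components are completely dependent.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
\emph{The sequence.} Let $N_j=2^{j^2}$ and $L_j=\kappa j^3N_j$, where $\kappa=(\ln2)/(2\lambda)$. Choose $j_0\ge1$ such that $L_j\le N_{j+1}/4$ for $j\ge j_0$. For these $j$ put
\[
\tau_j(k)=\bigl(1-\operatorname{dist}(k,N_{j+1}\Z)/L_j\bigr)_+,\qquad s_j=N_{j_0}+\dots+N_j .
\]
Each $\tau_j$ is a periodic correlation function with Lipschitz constant $1/L_j$, and $s_j\sim N_j$. Define
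\[
\rho_{11}(k)=\rho_{22}(k)=\rho(k)=\prod_{j\ge j_0}\tau_j(k),\qquad\rho_{12}(k)=\rho_{21}(-k)=\prod_{j\ge j_0}\tau_j(k+s_j).
\]
The $j$th factors form the correlation function of a sequence paired with its shift by $s_j$. So the product is a correlation function. For fixed $k$ and large $j$ we have $\tau_j(k+s_j)<1$, and also $\tau_j(k)<1$ if $k\ne0$. Since $L_j/N_{j+1}\to0$, all correlations vanish outside a set of lags of density zero. Hence the Gaussian sequence is ergodic.

Define $m$ by $N_{m+1}\le n<N_{m+2}$, so that $\ln n\sim m^2\ln2$.

\emph{One component.} For each $j\in[\sqrt m,m]$, cut the circle $\R/N_{j+1}\Z$ into equal arcs of length between $m^2L_j$ and $2m^2L_j$, and rotate the cuts uniformly at random. Delete $k\in\{1,\ldots,n\}$ if, for some $j$, it lies within $L_j$ of a cut. Each $k$ is deleted with probability at most $2/m$. So we can fix the rotations in such a way that $o(n)$ indices are deleted and the location of $M_n^{(1)}$ is deleted with probability $o(1)$.

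Group the remaining indices according to the arcs containing them. Indices from different groups have $\tau_j(k-k')=0$ for some $j$, so the groups are independent. Given $k$ modulo $N_j$, a prescribed arc allows at most $2\kappa m^2j^3+1$ values of $k$ modulo $N_{j+1}$. Hence each group has at most
\begin{equation}\label{count}
N_{\lceil\sqrt m\rceil}\,(2\kappa m^5+1)^m\,N_{m+2}/N_{m+1}=n^{o(1)}
\end{equation}
elements, and there are $n^{1-o(1)}$ groups.

Let $M_g$ be the maximum of $X^{(1)}$ over the group $g$, and let $\psi_g(x)=\Phi^{-1}(\pk{M_g\le x})$. From $\oPhi(x)\le\pk{M_g>x}\le n^{o(1)}\oPhi(x)$ we get $\psi_g(x)=x+o(u)$, uniformly in $g$ and $x\in[u/2,2u]$. As $\psi_g$ is concave, its one-sided derivatives are $1+o(1)$ on $[3u/4,3u/2]$.

Define $B_n$ by $\sum_g\pk{M_g>B_n}=1$. Then $B_n\sim u$ and, uniformly in $g$,
\[
\pk{M_g>B_n+x/u}\sim e^{-x}\,\pk{M_g>B_n}\to0 .
\]
So the points $u(M_g-B_n)$ converge to a Poisson process $y_1>y_2>\cdots$ with intensity $e^{-y}dy$, and $u(M_n^{(1)}-B_n)$ converges jointly to $y_1$.

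\emph{Proportional cross-correlations.} Let $(1-r)\ln n\to\lambda$. Let $X'$ be an independent copy of $X^{(1)}$, and put $Y=rX^{(1)}+\sqrt{1-r^2}\,X'$. The values of $X'$ at the locations of the $M_g$ are independent standard normal variables, independent of $X^{(1)}$. Evaluate $Y$ at these locations. We see that in every joint subsequential limit, the limit $y^*$ of $u(\max_{1\le k\le n}Y_k-B_n)$ satisfies
\[
y^*\ge\sup_l\,\bigl(y_l+2\sqrt\lambda\,\xi_l-2\lambda\bigr),
\]
where the $\xi_l$ are independent standard normal marks. Both sides are standard Gumbel variables, so they are equal almost surely. By \eqref{U}, $(y_1,y^*)$ has law $H_\lambda$. Thus the normalized maxima of $(X^{(1)},Y)$ converge to $H_\lambda$.

\emph{Comparison.} Let $\widetilde X_k=X^{(2)}_{k-s_m}$. For $j\le m$ the number $s_m-s_j$ is a period of $\tau_j$. So
\[
\tilde\rho(k)=\E X_0^{(1)}\widetilde X_k=\prod_{j_0\le j\le m}\tau_j(k)\prod_{j>m}\tau_j(k+s_j-s_m).
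\]
Let $|k|\le n$. For $j=m+1,m+2$, replacing the $j$th factor by $\tau_j(k)$ costs at most $s_j/L_j=O(m^{-3})$. For $j>m+2$, replacing it by $\tau_j(k)\tau_j(s_j-s_m)$ costs at most $2n/L_j$. Hence, for a constant $C_0$,
\[
|\tilde\rho(k)-r\rho(k)|\le C_0m^{-3},\qquad r=\prod_{j>m+2}\tau_j(s_j-s_m),\qquad 1-r\sim\frac1{2\kappa m^2}\sim\frac\lambda{\ln n}.
\]
Put $r_\pm=r\pm2C_0m^{-3}$, so that $(1-r_\pm)\ln n\to\lambda$. If $\rho(k)\ge1/2$, then $r_-\rho(k)\le\tilde\rho(k)\le r_+\rho(k)$. Otherwise all three numbers lie in $[0,2/3]$ for large $n$. They vanish unless $\prod_{j\le m}\tau_j(k)>0$, and by the count leading to \eqref{count} this holds for only $n^{o(1)}$ lags.

By \eqref{NCL}, the distribution function of the normalized maxima of $(X^{(1)},\widetilde X)$ therefore lies between those of the previous step for $r_-$ and $r_+$, up to an error $n^{1-6/5+o(1)}$. So it converges to $H_\lambda$.

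It remains to remove the shift by $s_m$. By stationarity, $\E M_{n+1}^{(2)}-\E M_n^{(2)}=\E(X_0^{(2)}-M_n^{(2)})_+$, which is non-increasing in $n$. Consequently
\[
\E\Bigl|\max_{1\le k\le n}\widetilde X_k-M_n^{(2)}\Bigr|\le2\bigl(\E M_{n+s_m}^{(2)}-\E M_n^{(2)}\bigr)\le\frac{2s_mu}{n-1}=O(4^{-m}u)=o(1/u).
\]
This completes the proof.
\end{proof}

\section*{References}
\begin{itemize}
\itemindent -.35in

\item[] F. Amram (1985). Multivariate extreme value distributions for stationary Gaussian sequences. {\it J. Multivariate Anal.} {\bf 16}, 237--240.

\item[] S.M. Berman (1964). Limit theorems for the maximum term in stationary sequences. {\it Ann. Math. Statist.} {\bf 35}, 502--516.

\item[] M. Biskup and O. Louidor (2016). Extreme local extrema of two-dimensional discrete Gaussian free field. {\it Comm. Math. Phys.} {\bf 345}, 271--304.

\item[] C. Borell (1974). Convex measures on locally convex spaces. {\it Ark. Mat.} {\bf 12}, 239--252.

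\item[] A. Ehrhard (1983). Sym\'etrisation dans l'espace de Gauss. {\it Math. Scand.} {\bf 53}, 281--301.

\item[] S. Engelke, Z. Kabluchko and M. Schlather (2015). Maxima of independent, non-identically distributed Gaussian vectors. {\it Bernoulli} {\bf 21}, 38--61.

\item[] E. Hashorva, L. Peng and Z. Weng (2015). Maxima of a triangular array of multivariate Gaussian sequence. {\it Statist. Probab. Lett.} {\bf 103}, 62--72. arXiv:1402.5607.

\item[] E. Hashorva and Z. Weng (2013). Limit laws for extremes of dependent stationary Gaussian arrays. {\it Statist. Probab. Lett.} {\bf 83}, 320--330.

\item[] T. Hsing, J. H\"usler and R.-D. Reiss (1996). The extremes of a triangular array of normal random variables. {\it Ann. Appl. Probab.} {\bf 6}, 671--686.

\item[] J. H\"usler and R.-D. Reiss (1989). Maxima of normal random vectors: between independence and complete dependence. {\it Statist. Probab. Lett.} {\bf 7}, 283--286.

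\item[] Z. Kabluchko (2011). Extremes of independent Gaussian processes. {\it Extremes} {\bf 14}, 285--310.

\item[] M.R. Leadbetter, G. Lindgren and H. Rootz\'en (1983). Extremes and Related Properties of Random Sequences and Processes. {\it Springer, New York}.

\item[] J. Li and S. Muirhead (2026). The maximum of a strongly correlated Gaussian process. arXiv:2605.20700.

\item[] Y. Mittal and D. Ylvisaker (1975). Limit distributions for the maxima of stationary Gaussian processes. {\it Stochastic Process. Appl.} {\bf 3}, 1--18.

\item[] J. Pickands III (1967). Maxima of stationary Gaussian processes. {\it Z. Wahrsch. Verw. Gebiete} {\bf 7}, 190--223.

\item[] A. Pr\'ekopa (1973). On logarithmic concave measures and functions. {\it Acta Sci. Math. (Szeged)} {\bf 34}, 335--343.

\item[] M. Sibuya (1960). Bivariate extreme statistics, I. {\it Ann. Inst. Statist. Math.} {\bf 11}, 195--210.

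\end{itemize}
\end{document}
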